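# A Control–Geometric Theory of Adam-Reachable Solutions in Grokking

Claude

*Autonomous unpublished manuscript*

## Abstract

In grokking, a network finds solutions that memorize long before it finds solutions that generalize. Luo et al. (2026) describe this as an inward passage from a memorization shell to a generalization core, and they define both sets through the solutions that Adam can reach. We ask which solutions these are, and whether the passage is one-way.

Treating the data order as a control, we prove that Adam can be steered along any path of interpolating networks on which the per-example gradients are in general position. Two examples at a time suffice, whatever the number of parameters, and small weight decay does not prevent it. The theorem applies to differentiable architectures with squared loss. It allows arbitrarily short optimizer memory if a batch with zero gradient can be drawn, and needs no such batch if the memory is long.

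For two-layer tanh networks, the order of four examples turns a generic memorizing solution into any network of the same width that fits them. For linear models, three suitable examples reach every point of parameter space. Data order can therefore induce, prevent, or reverse grokking.

## 1 Introduction

A network trained on a noise-free task can fit its training set early and generalize only much later (Power et al., 2022). For gradient descent, small weight decay explains the delay through a slow drift along the interpolating solutions, toward smaller norm (Boursier et al., 2025; Xu et al., 2026).

Luo et al. (2026) propose a related picture for Adam (Kingma and Ba, 2015), in which a shell of memorization solutions encloses a core of generalization solutions. Their definitions contain an unusual clause: a parameter vector belongs to either set only if Adam can reach it. They study the mean time of the inward passage and leave the reachable set undetermined.

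This paper asks what the clause excludes. Can Adam reach every interpolating network, or only a thin family? Can it travel from the core back to the shell? Under independent sampling every finite sequence of batches has positive probability, so these are questions about control by data order.

For SGD the answer is restrictive. In a linear model, or in the first layer of a network, the component of the weights orthogonal to the training inputs evolves identically under every order. Adam leaves the span of the data (Wilson et al., 2017) and is sensitive to order (Reddi et al., 2018), but neither fact says how far it can be driven.

Two effects remove the restriction. First, Adam can overshoot an interpolating solution, so the residuals can be kept nonzero and their signs can be chosen. Second, the second-moment estimate lets one example rescale the step of another, coordinate by coordinate. The resulting directions contain one square root per parameter. These roots have distinct branch points, so the directions span the whole space.

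Section 3 gives the general-position condition, Section 4 states the results, and Section 5 discusses their sharpness and earlier work. Proofs are in the appendix. Our contributions are as follows.

1. **Two-Way Solution Transitions.** Adam can follow a prescribed path of interpolating networks in $O(1/\eta)$ steps and remain at its end forever (Theorem 1).
2. **Reachable Networks.** For two-layer tanh networks, four examples connect a generic interpolator to every other, up to sign symmetry and arbitrarily small error (Theorem 2).
3. **Reachability Beyond Interpolation.** For linear models, three suitable examples make every parameter vector reachable (Theorem 3).

## 2 Notations

**Data and Network.** The training set is $(u_i,y_i)_{i\le n}$, and $f_\theta$ is a scalar-output model with $\theta\in\mathbb R^p$. The residuals $r_i(\theta)=f_\theta(u_i)-y_i$ are $C^1$, the loss on example $i$ is $r_i^2/2$, and $x_i(\theta)=\nabla r_i(\theta)$. For a set $I$ of examples, let
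$$Z_I=\{\theta: r_i(\theta)=0\text{ for all }i\in I\}.$$
Products, quotients, roots and inequalities of vectors are coordinatewise.

**Adam and Data Order.** A *step on example $i$* draws a batch containing only that example, so $g_k=r_ix_i+\lambda\theta_k$. An *idle step* draws a batch with zero loss gradient, so $g_k=\lambda\theta_k$. Starting from $m_0=v_0=0$,
$$m_{k+1}=\beta_1m_k+(1-\beta_1)g_k,\qquad v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^2,\qquad \theta_{k+1}=\theta_k-\frac{\eta\,\hat m_{k+1}}{\sqrt{\hat v_{k+1}}+\varepsilon}.$$
Here $\hat m_k=m_k/(1-\beta_1^k)$, $\hat v_k=v_k/(1-\beta_2^k)$, $\lambda,\varepsilon\ge0$, and $0/0=0$. We assume $0\le\beta_1\le\beta_2<1$ and put
$$h=1-\beta_1,\qquad \alpha=(1-\beta_2)/h,\qquad \kappa=\eta/h.$$
Cauchy–Schwarz gives $m_k^2\le(1-\beta_1^k)v_k/\alpha$. Hence
$$\alpha m_k^2\le v_k,\qquad \|\theta_{k+1}-\theta_k\|_\infty\le\eta/\sqrt\alpha. \tag{1}$$

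**Two Regimes.** Every result holds in both of the following regimes.

- **Regime A (arbitrary memory).** The pair $(\beta_1,\beta_2)$ is fixed, with $\beta_2>0$ and $\beta_1\ne\beta_2^{3/2}$, and idle steps are allowed.
- **Regime B (no idle steps).** The ratio $\alpha\in(0,1/2]$ is fixed and $h$ is small.

Regime A includes $(0.9,0.999)$, $(0.9,0.95)$ and $\beta_1=0$. Idle steps arise from empty batches under Poisson sampling, or from one blank example, such as $(0,0)$ for a bias-free tanh network. Regime B includes the scaling $1-\beta_i=\alpha_i\eta$ of Luo et al., for large $\alpha_1$ and fixed $\alpha_2/\alpha_1\le1/2$.

Hyperparameters are *$c$-small* if $\kappa\le c$, $\lambda\le c\kappa$, $\varepsilon\le c\kappa$ and, in regime B, $h\le c$. A sequence of hyperparameters is *vanishing* if it is $c$-small with $c\to0$.

## 3 Steering Pairs

For vectors $x_i$, write $\sigma_i=\operatorname{sign}(x_i)$ and $A_{il}=\langle x_i,\sigma_l\rangle$. We call $(x_1,x_2)$ a *steering pair* if:

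- **(S1)** neither vector has a zero entry;
- **(S2)** the ratios $|x_{1j}/x_{2j}|$ are distinct;
- **(S3)** $\sigma_1\ne\pm\sigma_2$ and $A_{12}A_{21}\ne0$.

This is an open condition, and two independent standard Gaussian vectors satisfy it with probability $1-2^{1-p}$. Two examples *steer at $\theta$* if their gradients $x_i(\theta)$ form a steering pair.

For such a pair $|A_{il}|<A_{ii}$ when $i\neq l$, so $\chi=A_{12}A_{21}/(A_{11}A_{22})$ satisfies $0<|\chi|<1$. Define
$$\rho_i(z)=\langle x_i,z\rangle,\qquad N=\ker\rho_1\cap\ker\rho_2,\qquad \Pi_iz=z-\rho_i(z)\sigma_i/A_{ii}.$$
Thus $\Pi_i$ projects onto $\ker\rho_i$ along $\sigma_i$. The functionals
$$\rho_2\circ\Pi_1=\rho_2-\frac{A_{21}}{A_{11}}\rho_1,\qquad \rho_2\circ\Pi_1\Pi_2=\chi\rho_2-\frac{A_{21}}{A_{11}}\rho_1 \tag{2}$$
vanish together only on $N$.

## 4 Reachability and Solution Transition Analysis

### 4.1 Adam's Joint-State Local Limit

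Let examples 1 and 2 steer at a center $\theta^\circ\in Z_{\{1,2\}}$, and put $x_i=x_i(\theta^\circ)$. Adam's *scaled state* at this center is
$$\big((\theta-\theta^\circ)/\kappa,\ m/\kappa,\ v/\kappa^2\big).$$
The local model acts on states $S=(z,m,v)$ with $\alpha m^2\le v$. It uses $g=\rho_i(z)x_i$ for example $i$, and $g=0$ for an idle step:
$$\text{A:}\qquad m^+=\beta_1m+hg,\qquad v^+=\beta_2v+\alpha hg^2,\qquad z^+=z-hm^+/\sqrt{v^+},$$
$$\text{B:}\qquad \dot m=g-m,\qquad \dot v=\alpha(g^2-v),\qquad \dot z=-m/\sqrt v.$$

A *word* is a nonempty finite list of steps in regime A, or of examples with positive durations in regime B. Adam executes a duration $t$ as $\lfloor t/h\rfloor$ steps. A word is *admissible* at $S$ if $v>0$, or if it begins with an example $i$ for which $\rho_i(z)\ne0$.

**Lemma 1 (Joint-State Local Limit).** *An admissible word determines a unique end state, which has $v>0$ and depends continuously on $(x_1,x_2,S)$.*

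*Take vanishing hyperparameters, centers in $Z_{\{1,2\}}$ tending to $\theta^\circ$, step counts with $hk\to\infty$, and scaled states tending to $S$. If Adam executes the word, its scaled end state tends to that of the model.*

Write $S\rightsquigarrow S'$ if $S'=S$ or admissible words take $S$ arbitrarily close to $S'$. By Lemma 1 this relation is transitive.

A *rest state* is a state $(z,0,0)$, which we abbreviate to $z$. *Parking* means idling forever in regime A, and using example 1 forever in regime B. A state is *live* if some admissible word, followed by parking, leads in the limit to a rest state outside $N$.

**Lemma 2 (Local Controllability).** *There are $C,a_0>0$, locally uniform in the steering pair, with the following properties.*

*(a) Parking from a state with $v>0$ converges to a rest state. The limit is continuous in $(x_1,x_2,S)$, and the displacement of $z$ is at most $C(1+|\rho_1(z)|+\|v\|^{1/4})$.*

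*(b) Every rest state $z\notin N$ is live, and $z\rightsquigarrow z'$ for every $z'$ in*
$$\mathcal B=\{z':\rho_1(z')=0,\ 0<|\rho_2(z')|\le a_0\}.$$

It follows that being live is an open condition on $(x_1,x_2,S)$, and that every live state reaches all of $\mathcal B$. The set $\mathcal B$ is invariant under translation by $N$, the tangent space of $Z_{\{1,2\}}$. The proofs are in Appendices A.1–A.3.

### 4.2 Transitions Along the Interpolation Manifold

**Theorem 1 (Two-Way Solution Transition).** *Let $\gamma:[0,1]\to Z_I$ be a Lipschitz path. Suppose that at each of its points some pair of examples in $I$ steers, and that examples 1 and 2 are such a pair at $\gamma(0)$. There are a neighborhood $U$ of $\gamma(0)$ and constants $c,C>0$ such that the following holds.*

*Let the hyperparameters be $c$-small, and suppose that at some step*
$$\theta\in U,\qquad \ell:=|r_1(\theta)|+|r_2(\theta)|\ge C\kappa,\qquad \|v\|\le\ell^3/\kappa. \tag{3}$$
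*Then the batch sequence can be continued so that Adam*

1. *comes within $C\kappa$ of $\gamma(0)$ in at most $C/\eta$ steps;*
2. *follows $\gamma$ to its end, within distance $C\kappa$, in at most $C/\eta$ further steps;*
3. *stays within $C\kappa$ of $\gamma(1)$ forever.*

*Only the steering examples are used, together with idle steps in regime A. For a linear model, $U$ may be any bounded set.*

**Remark 1.** Fix any $\theta\in U$ that does not fit both examples exactly, and any bound on $v$. Then (3) holds once $\kappa$ is small, so the optimizer state may be fresh or left over from earlier training. During stages 2 and 3, the loss on every example in $I$ is $O(\kappa^2)$, although most of them may never be drawn. The norm is free to increase along $\gamma$.

### 4.3 Reachable Networks

**Theorem 2 (Reachable Two-Layer Networks).** *Let $f_\theta(u)=\sum_{k=1}^Ka_k\tanh\langle w_k,u\rangle$ with $K\ge3$. Let $I\supseteq\{1,2,3,4\}$ index linearly independent inputs with arbitrary labels. Suppose that $(u_1,u_2)$ and $(u_3,u_4)$ are steering pairs.*

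*Fix a pattern of nonzero signs for $a$, and let $Z^+$ be the part of $Z_I$ with that pattern. The points of $Z^+$ at which $(1,2)$ or $(3,4)$ steers form an open, dense, connected subset of $Z^+$.*

*Let $\theta^\circ$ be such a point, let $f^\star$ be any network of width $K$ with nonzero outer weights that fits $I$, and let $\delta>0$. For small enough hyperparameters, from any state near $\theta^\circ$ as in (3), some order brings Adam within $\delta$ of a parameter vector computing $f^\star$ and keeps it there. This order uses only examples 1–4, and idle steps in regime A.*

**Remark 2.** Suppose the labels come from a teacher of width $K$, there are fewer examples than input dimensions, and $I$ is the whole training set. Then $Z_I$ contains the teacher. It also contains the memorizers obtained by changing the $w_k$ orthogonally to the inputs. Theorem 2 gives orders, at training loss $O(\kappa^2)$, that:

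- *induce* grokking with $\lambda=0$;
- *prevent* it forever with $\lambda>0$;
- *reverse* it, carrying a generalizing network outward to a prescribed memorizer against weight decay.

### 4.4 Reachability Beyond Interpolation

For a linear model, put $\tilde A_{il}=A_{il}-A_{i1}A_{1l}/A_{11}$.

**Theorem 3 (Complete Reachability).** *Let $r_i(\theta)=\langle x_i,\theta\rangle-y_i$. Suppose that $(x_1,x_2)$ and $(x_1,x_3)$ are steering pairs, and that*
$$A_{12}A_{21}<0,\qquad A_{13}A_{31}<0,\qquad \tilde A_{23}\tilde A_{32}<0. \tag{4}$$
*Let $r_1(\theta_0)\ne0$, $\theta^\star\in\mathbb R^p$ and $\delta>0$. For small enough hyperparameters, some order of these three examples, with idle steps in regime A, takes Adam from initialization at $\theta_0$ to within $\delta$ of $\theta^\star$.*

*For all large $p$, a set of $n$ independent standard Gaussian inputs contains such a triple with probability at least $1-e^{-\lfloor n/3\rfloor/50}$.*

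In this setting, as the hyperparameters vanish, the reachability clause excludes no point at all.

## 5 Validation

### 5.1 Sharpness

Consider a linear model with $\lambda=\varepsilon=0$ and a fresh optimizer.

- With one example, Adam stays on the line $\theta_0+\mathbb R\sigma_1$. Two examples are therefore needed.
- With two examples and $\beta_1=\beta_2=0$, it stays in $\theta_0+\operatorname{span}(\sigma_1,\sigma_2)$. In regime A with $\beta_1=0$, every $\beta_2>0$ removes this restriction.
- If $x_{1j}/x_{2j}=x_{1k}/x_{2k}$, then one of $\theta_j\pm\theta_k$ is conserved. A condition like (S2) is therefore needed.

By (1), the step count $O(1/\eta)$ also has the optimal order in $\eta$.

**Discussions and Limitations.** The constants come from compactness and depend on the dimension, the data and the path. We assume squared loss, scalar output and dense gradients, so the embedding–ReLU classifiers of Luo et al. are not covered. For nonlinear models, we start near an interpolator and do not prove that ordinary training arrives there.

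Our orders repeat examples and are not permutations of epochs. We show only that their finite segments have positive probability, so the results do not conflict with laws for mean transition times.

Two questions remain open. Can idle steps be removed at every fixed $(\beta_1,\beta_2)$? Does weight decay much larger than $\kappa$ make the passage one-way?

### 5.2 Literature Comparison

The closest work is that of Shumailov et al. (2021), who show experimentally that choosing batches of clean data can poison a model. Their gradient-matching argument presupposes a nonsingular gradient covariance, which requires more examples than parameters. Our results use two to four examples in any dimension.

LeDoux (2026) reports that ordering can produce or suppress generalization on modular arithmetic. Sweeney (2026) shows that optimizer memory makes order a first-order local effect. Li et al. (2025) derive Adam's typical drift along a manifold of minimizers, and Nyström (2026) proves a support theorem for an Adam-inspired diffusion with additive noise. We instead identify solutions that the discrete algorithm can reach using only its own training examples.

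The differential equation of regime B and its energy function go back to Belotto da Silva and Gazeau (2020) and Barakat and Bianchi (2021). Studying the group of displacements produced by closed loops is a standard idea in geometric control (Jurdjevic, 1997).

## 6 Conclusions

With small weight decay and gradients in general position, Adam can move in every direction along the interpolating solutions of a network. Its second-moment estimate converts the order of two examples into control over all the parameters. In these settings, a shell–core configuration describes where Adam is likely to go, and the reachable set is far larger.

## A Appendix

On rest states, the relation $z\rightsquigarrow z'$ is closed in $z'$. It is invariant under negation and under translation by $N$. We also use the following fact, which follows by taking integer multiples.

**(G)** A closed subgroup of $\mathbb R^p$ that contains vectors $\tau(e+o(1))$ with $0\ne\tau\to0$ contains the line $\mathbb Re$.

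### A.1 Proof: Joint-State Local Limit

The residuals are $C^1$ and vanish at the centers, and $\lambda/\kappa\to0$. Hence Adam's gradient divided by $\kappa$ tends to the model's $g$, uniformly for bounded $z$. The bias corrections tend to 1, and $\varepsilon/\kappa\to0$.

By (S1), an admissible word makes $v$ positive at once, and it stays positive. In regime A the word is then a finite composition of continuous maps, which proves Lemma 1 there.

In regime B, the linear equations express $(m,v)$ as integrals of the path $z(\cdot)$. They preserve $\alpha m^2\le v$, because
$$\tfrac{d}{dt}(v-\alpha m^2)=\alpha\big[(g-m)^2+m^2-v\big]\ge-\alpha(v-\alpha m^2).$$
Consider paths from the given $z$ whose coordinates are $\alpha^{-1/2}$-Lipschitz. Admissibility gives $v(t)\ge ct$ for all of them during the word. If two paths differ by at most $\Delta$ on $[0,t]$, their values of $m$ and $v$ differ by $O(t\Delta)$. Their ratios $m/\sqrt v$ therefore differ by $O(\Delta)$. Picard iteration gives existence and uniqueness.

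Model paths from nearby data, and interpolated Adam paths, are uniformly Lipschitz. Along any uniformly convergent subsequence, $m$ and $v$ converge, so the velocities converge boundedly for $t>0$. Every limit is thus the unique solution. ∎

### A.2 Proof: Local Controllability with Arbitrary Memory

An idle step multiplies $m/\sqrt v$ by $q=\beta_1/\sqrt{\beta_2}<1$. Parking therefore moves $z$ by $-\frac{hq}{1-q}\,m/\sqrt v$, which proves Lemma 2(a) in regime A.

**Kicks.** A *kick* is one step on an example from rest, followed by parking. If its gradient is $g\ne0$, its displacement is $-L\operatorname{sign}(g)$, where $L=h\sqrt{h/\alpha}/(1-q)$.

A *double kick* consists of a step with gradient $g$, then $k-1$ idle steps, then a step with gradient $g'$, then parking. Its displacement is
$$-L(1-q^k)\operatorname{sign}(g)-L\,\frac{g'+\beta_1^kg}{\sqrt{g'^2+\beta_2^kg^2}}. \tag{5}$$

Let $\Sigma=\operatorname{span}(\sigma_1,\sigma_2)$. Since $\chi\ne1$, we have $\mathbb R^p=N\oplus\Sigma$. If a kick with example $i$ from $z\notin N$ lands in $N$, then $z\in N\pm L\sigma_i$. A kick with the other example is then admissible and lands outside $N$. So every $z\notin N$ is live.

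**Sliding Along a Sign Vector.** Put $s_i=\rho_i/A_{ii}$. We claim that
$$0<|s_i(z)|<L,\quad |s_i(z)+t|<L\quad\Longrightarrow\quad z\rightsquigarrow z+t\sigma_i. \tag{6}$$
Kicks and double kicks with example $i$ move along $\sigma_i$. A kick exchanges $s\in(0,L)$ with $s-L\in(-L,0)$. By (5), a double kick changes $s\in(0,L)$ by
$$L\Big(q^k-\frac{\beta_2^ks^2}{2(L-s)^2}\Big)+o(q^k+\beta_2^k)\qquad(k\to\infty),$$
uniformly on compact subsets.

Since $q\ne\beta_2$, for large $k$ this change is arbitrarily small, nonzero, and of one fixed sign. On $(-L,0)$ it has the opposite sign. Placing a kick before and after the double kick therefore gives small moves in the other direction. Iterating these moves, using a kick to change intervals, and taking closures proves (6).

**Returning to a Box.** Let $Q=\{z:0<|s_1|<L,\ 0<|s_2|<L\}$. Two points of $Q$ that differ by a vector in $\Sigma$ reach each other. Indeed, (6) gives small moves along $\pm\sigma_1$ and $\pm\sigma_2$ within each of the four quadrants, and short slides join adjacent quadrants.

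Every $z\notin N$ reaches $Q\cap(z+\Sigma)$. To see this, kick with example $i$ whenever $|s_i|\ge L$. Since $|A_{li}|<A_{ll}$ for $l\ne i$, each such kick lowers $|s_1|+|s_2|$ by at least a fixed amount.

If a kick would land in $N$, then $0<|s_l|<L$ for the other index. A short slide along $\sigma_l$ before the kick then makes it land in $Q$. Otherwise we end outside $N$ with $|s_1|,|s_2|<L$, and at most one short slide enters $Q$.

**The Group of Displacements.** For $z\in Q$, let $\Gamma=\{d\in N:z\rightsquigarrow z+d\}$. Any point of $Q$ is mutually reachable with an $N$-translate of any other, so $\Gamma$ does not depend on $z$. It is topologically closed and closed under addition. It is symmetric because $Q=-Q$. Thus $\Gamma$ is a closed group.

Let $P$ project onto $N$ along $\Sigma$. Whenever $z\in Q$ and $z\rightsquigarrow z'\notin N$, returning to the box shows that $P(z'-z)\in\Gamma$.

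Apply (5) with $k=1$, $g=\rho_1x_1$ and $g'=\rho_2'x_2$, where
$$\rho_2'=\rho_2-L(1-q)\operatorname{sign}(\rho_1)A_{21}.$$
On a small ball in $Q$ where $\rho_2'\ne0$, the displacement depends only on $t=\rho_1/\rho_2'$. The pair $(\rho_1,\rho_2)$ varies along level sets of $t$, so the endpoint lies outside $N$ on a nonempty open subset. Hence, for all $t$ in an interval,
$$LP\Psi(t)\in\Gamma,\qquad \Psi(t)=\frac{x_2+\beta_1tx_1}{\sqrt{x_2^2+\beta_2t^2x_1^2}}.$$
By (G), $\Gamma$ contains the span of the vectors $P\Psi'(t)$.

**Spanning.** Suppose $\langle\xi,\Psi(t)\rangle$ is constant on the interval. By (S2), the coordinates of $\Psi$ have distinct complex branch points. Continuation around a branch point of $\Psi_j$ changes the sign of that coordinate alone, so $\xi_j=0$.

The vectors $\Psi'(t)$ therefore span $\mathbb R^p$, and $\Gamma=N$. Every $z\notin N$ thus reaches the whole closure of $Q$, which contains $\mathcal B$ for $a_0\le LA_{22}$. ∎

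### A.3 Proof: Local Controllability Without Idle Steps

**Energy.** While parking from a state with $v>0$, put
$$D=\operatorname{diag}\sqrt v,\qquad T=m^\top D^{-1}m,\qquad E=(\rho_1^2+T)/2.$$
Since $\dot v\ge-\alpha v$,
$$\dot E\le-(1-\alpha/4)T\le-\tfrac78T. \tag{7}$$
Thus $v(t)\le v(0)+2E(0)x_1^2$ and $\int_0^\infty\|m\|^2<\infty$. The derivative $\dot m=\rho_1x_1-m$ is bounded and Lipschitz, so $m\to0$ and $\dot m\to0$. Hence $\rho_1$, $v$ and $E$ all tend to zero.

**Displacement.** Choose any $b$ with $m(0)-b\in\mathbb Rx_1$. Then
$$m=e^{-t}b+\mu(t)x_1,\qquad v=e^{-\alpha t}\big(v(0)+\psi(t)x_1^2\big),\qquad \psi(t)=\alpha\int_0^te^{\alpha t'}\rho_1^2\,dt'.$$
With $\pi=D^{-1}x_1/(x_1^\top D^{-1}x_1)$, we have
$$\dot z=\pi\dot\rho_1-e^{-t}(\mathrm{Id}-\pi x_1^\top)D^{-1}b. \tag{8}$$

The vector $\pi$ is bounded and has bounded total variation, uniformly in the state. To see this, put $c_j=v_j(0)/x_{1j}^2$, $c_*=\min_jc_j$ and $\nu_j=\sqrt{(c_*+\psi)/(c_j+\psi)}$. Each $\nu_j$ is nondecreasing in $(0,1]$, one of them equals 1, and
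$$\pi=\frac{\sigma_1\nu}{\sum_j|x_{1j}|\nu_j}.$$
Integration by parts therefore bounds the integral of $\pi\dot\rho_1$ after time $t$ by $C\sqrt{E(t)}$. So $z$ converges, and
$$\|z(\infty)-z(t)\|\le C\sqrt{E(t)}+Ce^{-(1-\alpha/2)t}\|D(0)^{-1}b\|. \tag{9}$$

For $b=m(0)$, we have $\|D(0)^{-1}b\|\le C$ and $T(0)\le C\|v(0)\|^{1/2}$. Taking $t=0$ gives the bound in Lemma 2(a). Taking $t$ large and using Lemma 1 gives continuity of the limit.

**Rate of Decay.** If $v(0)$ and $E(0)$ are small, then
$$E(t)\le4E(0)e^{-3t/4}. \tag{10}$$
To prove this, take $b=m(0)$, so that $\mu(0)=0$ and $\dot\mu=\rho_1-\mu$. Put $F=T(0)e^{-7t/4}$, which bounds $e^{-2t}b^\top D^{-1}b$.

Smallness ensures $x_1^\top D^{-1}x_1\ge8$ throughout. Hence $\mu^2\le(T+F)/4$ and $|\rho_1\mu|\le E/2+F/4$. Also,
$$\tfrac d{dt}(\rho_1\mu)=\rho_1^2-\rho_1\mu-T+e^{-t}b^\top D^{-1}m\ \ge\ \rho_1^2-\rho_1\mu-\tfrac98T-2F.$$
For $\tilde E=E-\frac25\rho_1\mu$, combining this with (7) gives
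$$\dot{\tilde E}+\tfrac34\tilde E\le-\tfrac1{20}E+\tfrac1{10}\rho_1\mu+\tfrac45F\le F.$$
Thus $\tilde E\le3E(0)e^{-3t/4}$. Since $\tilde E\ge\frac45E-\frac1{10}F$, (10) follows.

**Parking at Low Energy.** Let $D_\phi=\operatorname{diag}\sqrt{x_2^2+\phi x_1^2}$, let $\pi_\phi$ be the corresponding $\pi$, and put
$$V(\phi)=(\mathrm{Id}-\pi_\phi x_1^\top)D_\phi^{-1}x_2,\qquad e(\phi)=V(\phi)/\rho_2(V(\phi)).$$
The denominator is positive because, for every positive diagonal $D$,
$$x_2^\top(\mathrm{Id}-\pi x_1^\top)D^{-1}x_2=\min_t\,(x_2-tx_1)^\top D^{-1}(x_2-tx_1). \tag{11}$$

Consider a sequence of states with $m\in\mu_2x_2+\mathbb Rx_1$ and $v=s(x_2^2+\phi'x_1^2)$, where
$$\mu_2>0,\qquad s\to0,\qquad \phi'\to\phi,\qquad E=o(s),\qquad \sqrt E=o(\mu_2/\sqrt s). \tag{12}$$
By (10), parking raises the ratio $\phi'$ by only $\psi(\infty)/s=O(E/s)$. Integrating (8) with $b=\mu_2x_2$ shows that the displacement is
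$$-\tau\,(e(\phi)+o(1)),\qquad \tau\asymp\mu_2/\sqrt s. \tag{13}$$

**Taps.** For a rest state $z\in\ker\rho_1\setminus N$, call $a=\rho_2(z)$ its *level*. The *tap* $\mathcal T_\delta z$ is the result of using example 2 for time $\delta$ and then parking. By symmetry, take $a>0$.

While example 2 is in use, $m=\mu_2x_2$, $v=sx_2^2$, and $z$ moves along $-\sigma_2$. As long as $t\le1$ and $\rho_2\ge a/2$,
$$\mu_2\asymp at,\qquad s\asymp a^2t,\qquad \|z(t)-z\|\asymp t^{3/2}, \tag{14}$$
with constants independent of $a$.

For fixed $a$ and $\delta\to0$, this gives $E\asymp\delta^{3/2}$, so (12) holds with $\phi=0$. Therefore
$$\mathcal T_\delta z=z-\tau(e(0)+o(1)),\qquad \tau\asymp\sqrt\delta. \tag{15}$$
In particular, $z$ is live and $\mathcal T_\delta z$ is continuous in $\delta\ge0$.

During this parking, the ratio $\phi'$ converges to some $\phi_\delta=O(\sqrt\delta)$. It is positive, because $A_{12}\ne0$ makes $\rho_1$ nonzero when parking starts.

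From any rest state with $\rho_i\ne0$, using example $i$ forever moves along $\sigma_i$ and ends at $\Pi_iz$. By (2), every $z\notin N$ therefore reaches $\ker\rho_1\setminus N$. Since being live is an open condition, every such $z$ is live.

**Changing the Level.** For $a\le1$, (14) remains valid up to $\delta=c_2a^{2/3}$, with $c_2$ a small constant. At that time $\mu_2\asymp a^{5/3}$ and $E=O(a^2)$. Hence $v=O(a^2)$ throughout parking, and (11) is at least $c/a$.

By (8), the final level is at most $Ca-ca^{2/3}$. Choose $a_0$ so that this is at most $-2a$ for all $a\le a_0$. By continuity in $\delta$, one tap then reaches any level in $[-2a,a]$. Iterating, and using symmetry, every nonzero level in $[-a_0,a_0]$ can be reached from every other.

Larger levels also reach this range. Otherwise the reachable positive levels would have an infimum $a_*>0$. By (15), some tap takes $a_*$ to a smaller positive level. By continuity it takes nearby levels below $a_*$, a contradiction.

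**The Group of Displacements.** The relation $\rightsquigarrow$ is symmetric on $\mathcal B$. Indeed, let $z\rightsquigarrow z'$. Changing the level gives $z'\rightsquigarrow d-z$ for some $d\in N$. Applying the symmetry $w\mapsto d-w$ to both relations yields
$$z'\rightsquigarrow d-z\rightsquigarrow d-z'\rightsquigarrow z.$$
Hence $\Gamma=\{d\in N:z\rightsquigarrow z+d\}$ is a closed group, independent of $z\in\mathcal B$. It remains to show that $\Gamma=N$.

Fix $z\in\mathcal B$ of positive level and a small $\delta$, so that $z'=\mathcal T_\delta z\in\mathcal B$ also has positive level. Interrupt the parking at a time $t\to\infty$. Then $s\asymp e^{-\alpha t}$ and $\phi'\to\phi_\delta$. Since $\alpha\le1/2$, (9) and (10) give
$$E=O(s^{3/2}),\qquad \mu_2=O(s^2),\qquad \|z(t)-z'\|=O(s^{3/4}).$$

Now use example 2 for time $s^{9/8}$. This moves $z$ by $O(s^{9/8})$ and changes $s$ by a factor $1+o(1)$. It makes $\mu_2\asymp s^{9/8}$ and leaves $E=O(s^{3/2})$. So (12) holds, and by (13) parking ends at
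$$z''=z'-\tau(e(\phi_\delta)+o(1)),\qquad \tau=\rho_2(z'-z'')\asymp s^{5/8}.$$

By (15) and continuity, a short tap from $z'$ reaches the same level, at $z'-\tau(e(0)+o(1))$. Both endpoints are reachable from $z$, so their difference lies in $\Gamma$. By (G), $\Gamma$ contains the line through $e(\phi_\delta)-e(0)$.

**Spanning.** Let $\xi\in N$ be orthogonal to all these lines. Since $0<\phi_\delta\to0$ and $e$ is analytic near 0, the function $\langle\xi,e(\phi)\rangle$ equals a constant $c$. Put $\xi'=\xi-cx_2$ and $d_j=(x_{2j}^2+\phi x_{1j}^2)^{-1/2}$. By Cauchy–Binet,
$$0=(x_1^\top D_\phi^{-1}x_1)\langle\xi',V(\phi)\rangle=\sum_{j<k}d_jd_k\,(\xi'_jx_{1k}-\xi'_kx_{1j})(x_{2j}x_{1k}-x_{2k}x_{1j}).$$

By (S2), the $d_j$ have distinct branch points, so analytic continuation changes their signs independently. Each summand therefore vanishes. Its last factor is nonzero by (S2), so $\xi'$ is parallel to $x_1$. Thus $\xi\in N\cap\operatorname{span}(x_1,x_2)=\{0\}$, and $\Gamma=N$. ∎

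### A.4 Proof: Two-Way Solution Transition

**Lemma 3 (Uniform Transfer).** *Let $Y\subset Z_{\{1,2\}}$ be compact, with $(1,2)$ steering throughout. Fix a compact set of pairs $(\theta^\circ,S)$ with $S$ live at $\theta^\circ\in Y$, a compact set of targets $(\theta^\circ,z)$ with $z\in\mathcal B(\theta^\circ)$, and $\zeta>0$.*

*There are $c,C>0$ such that, for $c$-small hyperparameters and $hk\ge1/c$, Adam can pass from any of these scaled states to within $\zeta$ of any of these rest states with the same center. It takes between 1 and $C/h$ steps.*

*Proof.* Otherwise, take counterexamples with $c\to0$ and $C\to\infty$. Pass to a subsequence along which the centers, states and targets converge. By Lemma 2, one word takes the limiting state within $\zeta/2$ of the limiting target. By Lemma 1, that word eventually works along the subsequence. ∎

**Lemma 4 (Long Runs).** *Take vanishing hyperparameters, scales $\ell$ with $\kappa/\ell\to0$, and Adam states $(\theta,m,v)$ with $\|v\|=O(\ell^3/\kappa)$. Suppose that the gradient $g$ of example $i$ at $\theta+\ell z$ satisfies $g/\ell\to(\rho+\langle x_i,z\rangle)x_i$ locally uniformly, where $x_i$ has no zero entry.*

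*Let $0<t\le|\rho|/A_{ii}$. After $\lfloor t\ell/\eta\rfloor$ steps on example $i$, the displacement divided by $\ell$ tends to $-t\operatorname{sign}(\rho)\sigma_i$, and $v/\ell^2\to(|\rho|-tA_{ii})^2x_i^2$.*

*Proof.* Measure displacement in units of $\ell$, and time in units of $\ell/\eta$ steps. By (1), the paths are uniformly Lipschitz. Take a subsequential limit $z(\cdot)$.

Both moving averages forget at rate at least $\alpha\ell/\kappa\to\infty$. At each positive time their initial values have therefore disappeared, and the bias corrections tend to 1. Moreover, $m/\ell$ and $v/\ell^2$ tend to the current limiting gradient and its square. Hence $\dot z=-\operatorname{sign}(\rho)\sigma_i$ until the limiting residual vanishes. ∎

**Moving the Center.** Let $Y$ be as in Lemma 3, with one value of $a_0$ valid throughout. Let $z^\circ(\theta^\circ)$ be the vector in $\operatorname{span}(x_1,x_2)$ with $\rho_1=0$ and $\rho_2=a_0$. It is continuous in $\theta^\circ$.

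Say that Adam is *anchored* at $\theta^\circ$ if its scaled state is within $2\zeta$ of $(z^\circ,0,0)$. For small $\zeta$, these states form a compact family of live states.

Let $\theta'\in Y$ be within $\kappa$ of $\theta^\circ$, and let $d$ be the orthogonal projection of $(\theta'-\theta^\circ)/\kappa$ onto $N(\theta^\circ)$. The discarded component is $o(1)$ as $\kappa\to0$, uniformly, because the residuals are $C^1$ and vanish at both points.

Apply Lemma 3 with the targets $z^\circ+d$, $\|d\|\le1$. It takes Adam from being anchored at $\theta^\circ$ to being anchored at $\theta'$ in $O(1/h)$ steps. By (1), Adam moves only $O(\kappa)$ meanwhile. A Lipschitz path in $Y$ is therefore followed in $O(1/(\kappa h))=O(1/\eta)$ steps. Repeating with $\theta'=\theta^\circ$ holds Adam in place forever.

**Changing the Pair.** By compactness, $\gamma$ splits into finitely many arcs, each with one pair steering throughout. At a junction, choose $z$ in the set $\mathcal B$ of the old pair and outside the space $N$ of the new pair. This is possible because their dimensions are $p-1$ and $p-2$.

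A small closed ball around $(z,0,0)$ is live for the new pair. Two applications of Lemma 3 therefore anchor Adam for that pair. This proves stages 2 and 3, once Adam is anchored at $\gamma(0)$.

**Approaching the Manifold.** We claim that there are $c_1,C_1>0$ with the following property. For each $\omega\in(0,1/4]$, there are $R\ge1$ and a neighborhood $U'$ of $\gamma(0)$ such that, for small hyperparameters, any state with
$$\theta\in U',\qquad \ell\ge R\kappa,\qquad \|v\|\le\ell^3/\kappa$$
can be taken, in at most $C_1\ell/\eta$ steps, to one whose new residual size $\ell'$ satisfies
$$c_1\ell\le\ell'\le\ell/2,\qquad |r_1|\le\omega\ell',\qquad \|v\|\le\ell'^2. \tag{16}$$

It suffices to verify this along sequences with vanishing hyperparameters, $\theta\to\gamma(0)$, $\ell/\kappa\to\infty$, and $(r_1,r_2)/\ell$ convergent. By Lemma 4, a full-length run on example $i$ acts on the limiting residuals as $\Pi_i$ and ends with $v/\ell^2\to0$. We skip the run if that limiting residual is already zero.

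By (2), one of $\Pi_1$ and $\Pi_1\Pi_2$ gives limiting residuals $(0,a)$, with $|a|$ between two fixed positive constants. Each further $\Pi_1\Pi_2$ multiplies $a$ by $\chi$. A fixed positive number of repetitions gives $2c_1\le|a|\le1/3$, proving the claim.

Starting from (3), repeat (16) until $c_1R\kappa\le\ell<R\kappa$. The step counts and distances are bounded by geometric series. So this takes $O(1/\eta)$ steps, and Adam stays in $U'$ if $U$ is small.

**Anchoring.** Let $Y$ be a small compact coordinate ball around $\gamma(0)$ in the manifold $Z_{\{1,2\}}$. Center the state at a nearest point of this manifold, which lies in $Y$ if $U$ is small. For small $\kappa$, the scaled state belongs to the compact family
$$\|z\|\le CR,\qquad |\rho_2|\ge c_1R/2,\qquad |\rho_1|\le2\omega|\rho_2|,\qquad \|v\|\le4\rho_2^2.$$

From such a state, use example 2 for one step in regime A, or for unit time in regime B, and then park. By Lemma 2(a), $\rho_2$ changes by at most
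$$C'\big(1+\omega|\rho_2|+|\rho_2|^{1/2}\big),$$
where $C'$ is independent of $\omega$ and $R$. Choose $\omega$ small and then $R$ large. Every state in the family is then live.

Lemma 3 now anchors Adam, and we move the center within $Y$ to $\gamma(0)$. The requirement $hk\ge1/c$ holds if the constant in (3) is large, because by (1) the first halving of $\ell$ takes $\Omega(\ell/\eta)$ steps.

For a linear model the linearization is exact. Then $U'$ can be any bounded set, and $Y$ any compact ball in $Z_{\{1,2\}}$. ∎

### A.5 Proof: Reachable Two-Layer Networks

Use as coordinates $a$, the activations $t_{ki}=\tanh\langle w_k,u_i\rangle$ for $i\in I$, and the components of the $w_k$ orthogonal to these inputs. The manifold $Z^+$ is given by
$$t_{\cdot i}\in F_i(a)=\{t\in(-1,1)^K:\langle a,t\rangle=y_i\}\qquad(i\in I).$$
Each $F_i(a)$ is convex. All are nonempty exactly when $\|a\|_1>\max_i|y_i|$. Within the fixed orthant, this defines a convex set $\mathcal A$. The projection $Z^+\to\mathcal A$ is open, since we can solve locally for each $t_{1i}$.

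**Density.** The entries of $x_i$ are $t_{ki}$ and $a_k(1-t_{ki}^2)u_{ij}$. The squared ratios in (S2) are therefore
$$\frac{t_{k1}^2}{t_{k2}^2}\qquad\text{and}\qquad\frac{(1-t_{k1}^2)^2\,u_{1j}^2}{(1-t_{k2}^2)^2\,u_{2j}^2}.$$
These are pairwise distinct rational functions, and each involves one neuron. Since $K\ge3$, the activations of any two neurons vary freely over an open set within $F_1(a)\times F_2(a)$. So (S1) and (S2) hold on a dense open subset of it.

For (S3), the relation $\sigma_1\ne\pm\sigma_2$ is inherited from the inputs. Moreover,
$$A_{12}=\sum_kt_{k1}\operatorname{sign}(t_{k2})+\langle u_1,\operatorname{sign}u_2\rangle\sum_k|a_k|(1-t_{k1}^2)$$
is strictly convex or strictly concave in $t_{\cdot1}$. Its zero set is thus nowhere dense, and likewise for $A_{21}$.

Hence, for every $a\in\mathcal A$, the pair $(1,2)$ steers on a dense open set $G_{12}(a)\subset F_1\times F_2$. The same argument gives $G_{34}(a)\subset F_3\times F_4$.

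**Connectedness.** Over each $a$, the set where one of the two pairs steers is
$$(G_{12}\times F_3\times F_4)\ \cup\ (F_1\times F_2\times G_{34}),$$
multiplied by convex factors. This set is connected. An open surjection with connected fibers onto a connected base has a connected domain, which proves the first assertion.

Finally, the replacement $(a_k,w_k)\mapsto(-a_k,-w_k)$ preserves the network's function, so $f^\star$ has a representative in $Z^+$. Join $\theta^\circ$ to a point within $\delta/2$ of it by a Lipschitz path in the dense, open, connected set above. Theorem 1 completes the proof. ∎

### A.6 Proof: Complete Reachability

By Lemma 4 with $\ell=1$, a run on example $i$ takes $\theta+t\sigma_i$ to $\theta$, up to $o(1)$, whenever $t\,r_i(\theta)\ge0$. Call $\theta\mapsto\theta+t\sigma_i$ a *backward move* in this case.

By Theorem 1, every point of $Z_{\{1,2\}}\cup Z_{\{1,3\}}$ can be reached from $\theta_0$ up to $O(\kappa)$. It therefore suffices to connect $\theta^\star$ to this set by finitely many backward moves.

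**Making $r_1$ Vanish.** If $r_1r_2A_{12}\le0$, the backward move by $-(r_1/A_{12})\sigma_2$ makes $r_1=0$. Otherwise, (4) gives $r_1r_2A_{21}<0$. The backward move by $-(r_2/A_{21})\sigma_1$ then makes $r_2=0$, and the first case applies.

**Making a Second Residual Vanish.** Now let $r_1=0$. By (4), we can label $\{i,l\}=\{2,3\}$ so that $r_ir_l\tilde A_{il}\le0$. Put $t=-r_i/\tilde A_{il}$, so that $tr_l\ge0$.

Move backward by $-(tA_{1l}/A_{11})\sigma_1$, which is allowed because $r_1=0$. The new value of $tr_l$ is
$$tr_l-t^2A_{1l}A_{l1}/A_{11}\ge0.$$
We may therefore move backward by $t\sigma_l$. The two moves leave $r_1=0$ and change $r_i$ by $t\tilde A_{il}=-r_i$. We have arrived in $Z_{\{1,i\}}$.

**Gaussian Inputs.** Conditions (S1) and (S2) hold almost surely, and (4) implies (S3). As $p\to\infty$, the six variables $A_{il}/\sqrt p$ with $i\ne l$ converge jointly to standard Gaussians. Their only nonzero correlations are $2/\pi$, between $A_{il}$ and $A_{li}$. For $\{i,l\}=\{2,3\}$, the difference $\tilde A_{il}-A_{il}$ is bounded in probability.

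The probability of (4) therefore tends to
$$\big(\arccos(2/\pi)/\pi\big)^3\approx0.022>1/50.$$
Applying this to $\lfloor n/3\rfloor$ disjoint triples gives the stated bound. ∎
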